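# Density Estimation from Heterogeneous Sources: The Price of Non-Identically Distributed Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often pooled from many sources, each of which contributes a few samples from its own distribution. The goal is then to learn the mixture of these distributions. Standard density estimators handle such data as well as i.i.d. data, but it was not known whether this is possible for every learnable class. We show that it is not, and we determine the worst-case price.

Consider a class on a domain of size $2^d$ that is agnostically learnable to error $\varepsilon$ from $D/\varepsilon^2$ i.i.d. samples. Suppose that every source contributes $c$ samples. At constant accuracy, and for $D\le 2^{\sqrt d}$, the worst-case sample size grows, up to a constant, by the factor
$$2^{\Theta\left(\min\left\{(\log D)/c,\ \sqrt{(\log d)/c}\right\}\right)}.$$
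On unrestricted domains the factor is $\Theta(D^{1/c})$. The upper bound is a black-box reduction that completes the real data with synthetic samples and repeatedly improves the generator of those samples. The lower bound uses a chain of secret-sharing schemes.

## 1 Introduction

Most of the theory of distribution learning assumes independent samples from one distribution. Large datasets are rarely collected in this way. A text corpus has many authors, and a medical registry has many patients. Each source has its own distribution and supplies little data. The object of interest is the population, that is, the mixture of the sources.

Garg, Pabbaraju, Shiragur and Valiant [7] formalized this setting. There are $T$ arbitrary sources, each gives $c$ samples, and the target is their average. They showed that heterogeneity can make *testing* much harder. In contrast, they observed that *learning* an arbitrary distribution on a finite set costs the same as with i.i.d. data, even when $c=1$. They asked for the sample complexity of other estimation problems in this model, and for the dependence on $c$.

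For density estimation, it is natural to expect that heterogeneity is always free. Minimum distance estimators use the data only through empirical frequencies, and the usual concentration bounds for frequencies need only independence. This covers finite classes and classes whose Yatracos sets have bounded VC dimension [6, 17]. However, these quantities can be far larger than the true sample complexity of a class, so the argument does not cover learnable classes in general.

In this paper, we determine *the worst-case price of heterogeneity over all agnostically learnable classes*. The price is unbounded. With one sample per source, a class that is learnable from $O(D)$ i.i.d. samples can require $\Omega(D^2)$ heterogeneous samples. Yet the price grows very slowly with the domain $\mathcal X$. It is at most $2^{O(\sqrt{\log\log|\mathcal X|})}$, and this is attained up to the constant in the exponent.

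We also study targets that lie outside the class. Here a trade-off appears between the number of samples and the approximation factor. Keeping the factor constant costs a power of $\log|\mathcal X|$.

We make three contributions.

- We give a reduction that turns any agnostic i.i.d. learner into a learner for heterogeneous sources. Its sample size is linear in that of the original learner.
- We construct classes that match the reduction up to constants in the exponent, for every $c$. For $D\le 2^{\sqrt d}$, the price is bounded if and only if $c=\Omega(\min\{\log D,\log d\})$.
- We show that an approximation factor $2^{\Theta(k)}$ costs a sample overhead $d^{\Theta(1/(ck))}$, for fixed $c,k$ and large $d$.

All results concern sample complexity. We place no limit on computation.

## 2 Related Work

**Learning from non-identical sources.** The closest work is [7]. Its learning result concerns the class of all distributions on a finite set. It also notes that a Poisson number of samples per source reproduces i.i.d. data, and our Lemma 1 is a truncated form of this observation. Other work tests properties of a collection of distributions [9] or learns from batches of which some are corrupted [13]. Robust estimators for independent, non-identical observations are known for models of bounded metric or VC-type dimension [2]. We assume no such structure.

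**Robust distribution learning.** Ben-David, Bie, Kamath and Lechner [3] separate realizable from agnostic learning by encoding a distribution in a part of small mass. Our hard classes also store information in light parts. They must remain agnostically learnable, so we use a chain of parts with slowly decreasing masses, linked by Shamir's secret sharing [15] and Reed–Solomon codes [14].

Heterogeneous data can be viewed as i.i.d. data with data-dependent erasures. Blanc and Valiant [4] convert robustness to oblivious corruption into robustness to adaptive corruption, at a cost polynomial in the sample size and in $\log|\mathcal X|$. Related separations appear in [10]. For our problem, the cost is linear in the sample size and subpolynomial in $\log|\mathcal X|$.

**Candidate lists and aggregation.** Running a learner on many guessed datasets and selecting among its outputs is a known technique [1, 8]. We aggregate the outputs by the Soft-Bayes rule [11] and average the iterates, as in progressive mixtures [16]. The rule stays normalized because discriminator odds are linear under mixtures, the identity used by Zhang et al. [18] to aggregate discriminators. The new step is to feed the aggregate back into the construction of the next list, which shrinks the logarithm of the list size geometrically.

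## 3 Method

We first define the problem and the algorithm. We then state its guarantee and the matching lower bounds. All proofs are in Appendix A.

**Notations and problem formulation.** The domain $\mathcal X$ is finite, with $|\mathcal X|\le 2^d$ and $d\ge1$. We write $\log$ for the base-two logarithm and $\mathrm{TV}$ for total variation distance. There are $T$ unknown distributions $P_1,\dots,P_T$ on $\mathcal X$, called sources. The learner receives $c$ independent samples from each and knows which source gave which sample. The total sample size is $n=cT$, and the target is
$$P=\frac1T\sum_{t=1}^T P_t .$$
For a class $\mathcal Q$ of distributions, let $\mathrm{opt}(P)=\inf_{Q\in\mathcal Q}\mathrm{TV}(P,Q)$. The sources need not belong to $\mathcal Q$. Learners may be randomized and improper.

**Definition 1 (i.i.d. complexity).** An $(\alpha,\varepsilon,m)$-learner for $\mathcal Q$ takes $m$ i.i.d. samples from any $P$ and, with probability at least $3/4$, outputs $\widehat P$ with $\mathrm{TV}(\widehat P,P)\le\alpha\,\mathrm{opt}(P)+\varepsilon$. For $D\ge1$, the class has *complexity at most $D$* if it has a $(4,\varepsilon,\lceil D/\varepsilon^2\rceil)$-learner for every $\varepsilon\in(0,1)$.

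For example, a class whose Yatracos sets have VC dimension $V\ge1$ has complexity $O(V)$ [6].

**Definition 2 (price of heterogeneity).** Let $\mathrm{price}(D,d,c)$ be the infimum of all $\rho\ge1$ with the following property. For every class $\mathcal Q$ of complexity at most $D$ on at most $2^d$ points, and every $T$ with $cT\ge\rho D$, some algorithm achieves $\mathrm{TV}(\widehat P,P)\le1/10$ with probability at least $2/3$ whenever $P\in\mathcal Q$. We write $d=\infty$ when all finite domains are allowed.

**A stream with erasures.** Imagine that every source holds an infinite i.i.d. sequence, of which we observe the first $c$ terms. Draw $t_1,t_2,\dots$ independently and uniformly from $[T]$. Let $X_u$ be the next unused term of source $t_u$. The pairs $(t_u,X_u)$ are i.i.d., and $X_u\sim P$. We call position $u$ *erased* if $X_u$ is not one of the observed terms. The algorithm reads this stream in consecutive blocks.

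It also maintains a distribution $G$, the *generator*, with which it fills erased positions. We measure the quality of $G$ as follows.

**Definition 3 (uncovered mass).** For $L\ge0$, let $H_L(G)=\sum_x\big(P(x)-e^LG(x)\big)_+$.

Fix an $(\alpha,\varepsilon,m)$-learner $A$, an integer $k\ge1$ and a point $x_0\in\mathcal X$. Set
$$b=\lceil\log(40k)\rceil,\qquad \lambda=d^{1/k},\qquad s=m\varepsilon/\lambda,\qquad L_i=\lambda^{k-i+1}/\varepsilon .$$

---

**Algorithm 1: Learning by repeated completion**

1. Let $G_1$ be uniform on $\mathcal X$.
2. For $i=1,\dots,k$:
   - Let $\mathcal L_i$ be the union of the outputs of $b$ calls to $\mathrm{Propose}(G_i,L_i)$.
   - If $i<k$, let $G_{i+1}=\mathrm{Aggregate}(\mathcal L_i)$.
3. Read a block of length $\lceil5m/\varepsilon^2\rceil$ and put $x_0$ in its erased positions. Output the minimum distance estimate in $\mathcal L_k$ for this block (Lemma 2).

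$\mathrm{Propose}(G,L)$. Read a block of length $m$ and fix a random seed for $A$. For every $U\subseteq[m]$, build $\lceil60\cdot2^me^{Ls}\rceil$ datasets. Each has $x_0$ at the positions in $U$, fresh samples from $G$ at the erased positions outside $U$, and the observed values elsewhere. Return the outputs of $A$ on all these datasets.

$\mathrm{Aggregate}(\mathcal L)$. Read a block $X_1,\dots,X_m$, starting with uniform weights $w$ on $\mathcal L$. At position $u$, let $G^{(u)}=\sum_{Z\in\mathcal L}w(Z)Z$. If the position is not erased and $G^{(u)}(X_u)>0$, update
$$w(Z)\leftarrow \frac{w(Z)}2\left(1+\frac{Z(X_u)}{G^{(u)}(X_u)}\right).\tag{1}$$
Return $\frac1m\sum_{u=1}^m G^{(u)}$.

---

**Intuition.** If $e^LG$ dominates most of $P$, then guessing one erased sample from $G$ costs about $L$ nats. Few positions are erased, so the list has logarithmic size far below $mL$.

The ratio in (1) is the odds of the optimal discriminator between $Z$ and $G^{(u)}$. These odds average to one under $w$, so no candidate can have large odds very often. The new generator therefore dominates the best candidate on most of $P$, with a smaller value of $L$. Each round divides $L$ by $\lambda$ and multiplies the error by about $\alpha+1$. Balancing the two effects gives the square root in our bound.

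### 3.1 Theoretical Analysis

#### Correctness of the Reduction

**Theorem 1 (Correctness).** *Let $A$ be an $(\alpha,\varepsilon,m)$-learner for $\mathcal Q$ with $\alpha\ge1$, $\varepsilon\in(0,1)$ and $m\ge b/\varepsilon$. Suppose that*
$$n\ \ge\ \frac{22\,kb\,m}{\varepsilon^2}\left(\frac{40\,kb\,d^{1/k}}{\varepsilon}\right)^{1/c}.\tag{2}$$
*Then, for arbitrary sources, the output of Algorithm 1 satisfies*
$$\mathrm{TV}(\widehat P,P)\le3(\alpha+1)^k\big(\mathrm{opt}(P)+15\varepsilon\big)$$
*with probability at least $2/3$.*

The condition on $m$ can always be met by letting $A$ ignore extra samples.

#### Tightness of the Reduction

The next theorem gives classes for which heterogeneous data fail even when the sample size exceeds the i.i.d. complexity by a factor of order $\rho$.

**Theorem 2 (Hard Classes).** *There is an absolute constant $C_0\ge1$ with the following property. Let $c,\kappa\ge1$ and $\rho\ge200$ be integers, and put $T=\kappa\rho^{c+1}$ and $k_\rho=\lceil\log_{6/5}\rho\rceil$. In each case below, there is a class $\mathcal Q$ of complexity at most $C_0\,cT/\rho$ on a domain with*
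$$\log|\mathcal X|\le\rho^{4ck}\log T,$$
*such that every algorithm has $\mathrm{TV}(\widehat P,P)>1/10$ with probability at least $0.99$ for some choice of $T$ sources.*

- *(a) Here $k=k_\rho$, and the sources satisfy $P\in\mathcal Q$.*
- *(b) Here $k$ is any integer in $[1,k_\rho]$, and the sources satisfy $\mathrm{opt}(P)\le(5/6)^k$.*

The two theorems give our main result.

**Corollary 1 (Price of Heterogeneity).** *For all $D\ge1$ and $c\ge1$,*
$$\mathrm{price}(D,\infty,c)=\Theta(D^{1/c}).$$
*Let $\Lambda=\min\{(\log D)/c,\sqrt{(\log d)/c}\}$. If $D\le2^{\sqrt d}$, then*
$$1+\log\mathrm{price}(D,d,c)=\Theta(1+\Lambda).$$
*All implied constants are absolute, and the upper bound holds for every $D$.*

Some restriction on $D$ is necessary for the lower bound, since $O(2^d)$ heterogeneous samples suffice to learn any distribution [7].

Theorem 1 increases the approximation factor exponentially in the number of rounds. This cannot be avoided.

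**Corollary 2 (Samples versus Approximation Factor).** *For every $k\ge1$, a class of complexity at most $D$ can be learned with probability $2/3$ to error $3\cdot5^k\,\mathrm{opt}(P)+1/20$ once $n\ge2^{O(k)}D\,d^{1/(ck)}$.*

*Conversely, fix $c,k\ge1$, let $d$ be sufficiently large, and let $d\le D\le2^{\sqrt d}$. There are a class of complexity at most $D$ on at most $2^d$ points and a number of sources with $n\ge D\,d^{1/(9ck)}$ for which no algorithm guarantees error $\frac1{20}(6/5)^k\,\mathrm{opt}(P)+1/20$ with probability $2/3$.*

**Remark 1.** Our bounds match at constant accuracy. For a class of complexity $D$, Theorem 1 depends on the accuracy as $\varepsilon^{-4-1/c}$. We do not claim that this exponent is optimal.

## 4 Conclusion and Future Work

We showed that learning a mixture from heterogeneous sources can be strictly harder than learning it from i.i.d. data, even for agnostically learnable classes. We determined the worst-case price up to a constant factor on unrestricted domains, and up to a constant in the exponent on domains of a given size. The optimal joint dependence on the accuracy remains open. It would also be interesting to know when the reduction can be made computationally efficient.

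## References

[1] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian, Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, 2020.

[2] Y. Baraud, L. Birgé, M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[3] S. Ben-David, A. Bie, G. Kamath, T. Lechner. Distribution learnability and robustness. *NeurIPS*, 2023.

[4] G. Blanc, G. Valiant. Adaptive and oblivious statistical adversaries are equivalent. *STOC*, 2025.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[6] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[7] S. Garg, C. Pabbaraju, K. Shiragur, G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194.

[8] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Realizable learning is all you need. *COLT*, 2022.

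[9] R. Levi, D. Ron, R. Rubinfeld. Testing properties of collections of distributions. *Theory of Computing*, 2013.

[10] T. Lechner, A. Bie, G. Kamath. On the learnability of distribution classes with adaptive adversaries. *ICML*, 2025.

[11] L. Orseau, T. Lattimore, S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*, 2017.

[12] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 1972.

[13] M. Qiao, G. Valiant. Learning discrete distributions from untrusted batches. *ITCS*, 2018.

[14] I. Reed, G. Solomon. Polynomial codes over certain finite fields. *Journal of SIAM*, 1960.

[15] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.

[16] Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 1999.

[17] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

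[18] Y. Zhang, H. Qu, Q. Chang, H. Liu, D. Metaxas, C. Chen. Training federated GANs with theoretical guarantees: A universal aggregation approach. arXiv:2102.04655.

## A Proofs of Theorems in Section 3

### A.1 Analysis of the Reduction

Throughout this subsection, the *past* consists of all earlier pairs $(t_u,X_u)$, including erased values, and all randomness used so far. The values in a new block are i.i.d. from $P$ and independent of the past. The set of erased positions may depend on these values.

**Lemma 1 (Erasures).** *Each of the first $N$ positions is erased with probability at most $(eN/n)^c$.*

**Proof.** A position is erased only if $c$ earlier positions chose the same source. This has probability at most $\binom NcT^{-c}\le(eN/(cT))^c$. ∎

For a finite family $\mathcal F$ of distributions, let $\mathcal Y$ be the collection of its Yatracos sets $\{x:F(x)>F'(x)\}$, where $F,F'\in\mathcal F$. Write $\|\nu\|_{\mathcal Y}=\max_{S\in\mathcal Y}|\nu(S)|$.

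**Lemma 2 (Minimum distance estimate [6, 17]).** *Let $\widetilde P$ be an empirical distribution, and let $\widehat F\in\mathcal F$ minimize $\|F-\widetilde P\|_{\mathcal Y}$. Then*
$$\mathrm{TV}(\widehat F,P)\le3\min_{F\in\mathcal F}\mathrm{TV}(F,P)+2\|\widetilde P-P\|_{\mathcal Y}.$$

**Proof.** For every $F\in\mathcal F$,
$$\mathrm{TV}(\widehat F,F)=\|\widehat F-F\|_{\mathcal Y}\le2\|F-\widetilde P\|_{\mathcal Y}\le2\,\mathrm{TV}(F,P)+2\|\widetilde P-P\|_{\mathcal Y}.$$
Apply the triangle inequality. ∎

**Lemma 3 (From a generator to a list).** *Condition on the past of a call to $\mathrm{Propose}(G,L)$, and let $\eta=H_L(G)$. The following event has probability at most $1/2$: the block has at most $s$ erasures, and no returned $Z$ satisfies*
$$\mathrm{TV}(Z,P)\le(\alpha+1)\eta+\alpha\,\mathrm{opt}(P)+\varepsilon.\tag{3}$$

**Proof.** Let $\nu=\min(P,e^LG)$, which has mass $1-\eta$, and let $P'=\nu+\eta\delta_{x_0}$. Then $\mathrm{TV}(P',P)\le\eta$, and so $\mathrm{opt}(P')\le\mathrm{opt}(P)+\eta$.

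For the analysis only, independently set $Y_u=X_u$ with probability $\nu(X_u)/P(X_u)$, and $Y_u=\star$ otherwise. The $Y_u$ are i.i.d. with law $\nu+\eta\delta_\star$. When $\star$ is read as $x_0$, the vector $Y$ is an i.i.d. sample from $P'$.

Given the seed, call a vector *good* if the output of $A$ on it is within $\alpha\,\mathrm{opt}(P')+\varepsilon$ of $P'$. Such an output satisfies (3). The vector $Y$ is good with probability at least $3/4$.

For $E\subseteq[m]$, let $g_E$ be the probability that $Y$ is good after its coordinates in $E$ are replaced by independent samples from $G$. This is a function of the seed and of $Y_{[m]\setminus E}$. Since $\nu\le e^LG$,
$$\Pr\big[Y\text{ is good and }Y_E\text{ has no }\star\ \big|\ \text{seed},\,Y_{[m]\setminus E}\big]\le e^{L|E|}g_E .$$
Put $\theta=2^{-m}e^{-Ls}/20$. For a fixed $E$ with $|E|\le s$, it follows that
$$\Pr[Y\text{ is good},\ Y_E\text{ has no }\star,\ g_E<\theta]\le2^{-m}/20 .$$
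By a union bound, the probability that this happens for some such $E$ is at most $1/20$.

Let $U$ be the set of starred positions, and let $E$ be the set of erased positions outside $U$. Suppose that $Y$ is good, that the last event does not occur, and that there are at most $s$ erasures. Then $g_E\ge\theta$. For this $U$, the algorithm builds at least $3/\theta$ independent datasets, each good with probability $g_E$. All of them fail with probability at most $e^{-3}$.

The event in the lemma therefore has probability at most $1/4+1/20+e^{-3}<1/2$. ∎

**Lemma 4 (From a list to a generator).** *Condition on the past of a call to $\mathrm{Aggregate}(\mathcal L)$, and fix $L>0$. With probability at least $1-2^{-b}$, either the block has more than $s$ erasures or the output $G'$ satisfies*
$$H_L(G')\le\min_{Z\in\mathcal L}\mathrm{TV}(Z,P)+\frac2m\left(\frac{\ln|\mathcal L|+m}{L}+s+b\right).$$

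**Proof.** Fix a minimizer $Z$. Define
$$S_u=\{x:Z(x)>e^LG^{(u)}(x)\},\qquad B_u=\mathbf 1[X_u\in S_u],\qquad\beta_u=P(S_u).$$
Whenever $G^{(u)}(x)>0$, we have $\sum_{Z'}w(Z')Z'(x)/G^{(u)}(x)=1$. Hence the weights stay positive and sum to one. If $G^{(u)}(X_u)=0$, then $Z(X_u)=0$ and $B_u=0$.

Every update multiplies $w(Z)$ by at least $1/2$. An update with $B_u=1$ multiplies it by at least $e^L/2$. The weight starts at $1/|\mathcal L|$ and never exceeds one. Thus, if there are at most $s$ erasures,
$$\sum_uB_u\le\frac{\ln|\mathcal L|+m}{L}+s.\tag{4}$$

The set $S_u$ is determined before position $u$. The conditional expectation of $e^{-B_u}$ is therefore $1-(1-1/e)\beta_u\le e^{-\beta_u/2}$. It follows that $\mathbb E\exp\big(\sum_u(\beta_u/2-B_u)\big)\le1$. By Markov's inequality, with probability at least $1-e^{-b}$,
$$\sum_u\beta_u\le2\Big(\sum_uB_u+b\Big).\tag{5}$$

Outside $S_u$ we have $(P-e^LG^{(u)})_+\le(P-Z)_+$. Hence $H_L(G^{(u)})\le\beta_u+\mathrm{TV}(Z,P)$. The function $H_L$ is convex, so averaging over $u$ and applying (4) and (5) proves the claim. ∎

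**Proof of Theorem 1.** The algorithm reads $k(b+1)\le2kb$ blocks, of total length at most $8kbm/\varepsilon^2$. By Lemma 1 and (2), each position is erased with probability at most $\varepsilon/(40kb\lambda)$. By Markov's inequality and a union bound, with probability at least $19/20$ every block has an erased fraction of at most $\varepsilon/\lambda$. Every block of length $m$ then has at most $s$ erasures.

Since $m\ge b\ge6$ and $L_is=m\lambda^{k-i}$, the lists always satisfy
$$\ln|\mathcal L_i|\le\ln(61b)+m\ln4+L_is\le4m\lambda^{k-i}.\tag{6}$$

Let $\eta_i=H_{L_i}(G_i)$ and $\zeta_i=\min_{Z\in\mathcal L_i}\mathrm{TV}(Z,P)$. We have $\eta_1=0$, because $L_1\ge d\ge\ln|\mathcal X|$.

Apply Lemma 3 successively to the $b$ calls in each round. Apply Lemma 4 with $L=L_{i+1}=\lambda^{k-i}/\varepsilon$, using (6) and $s,b\le m\varepsilon$. Outside further events of total probability at most $2k\,2^{-b}\le1/20$, we obtain
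$$\zeta_i\le(\alpha+1)\eta_i+\alpha\,\mathrm{opt}(P)+\varepsilon\quad(i\le k),\qquad \eta_{i+1}\le\zeta_i+14\varepsilon\quad(i<k).$$
Put $v_i=\eta_i+\mathrm{opt}(P)+15\varepsilon$. Since $\alpha\ge1$, these inequalities give $v_{i+1}\le(\alpha+1)v_i$ and
$$\zeta_k\le(\alpha+1)v_k-29\varepsilon\le(\alpha+1)^k\big(\mathrm{opt}(P)+15\varepsilon\big)-29\varepsilon .$$

By (6), the last list has at most $e^{8m}$ Yatracos sets. By Hoeffding's inequality, the complete final block estimates all their probabilities within $\varepsilon$, except with probability $2e^{8m-10m}$. Replacing the erased values changes every frequency by at most $\varepsilon$. Lemma 2 then gives $\mathrm{TV}(\widehat P,P)\le3\zeta_k+4\varepsilon$, which implies the stated bound. The total failure probability is at most $1/10+2e^{-2m}<1/3$. ∎

### A.2 Analysis of the Hard Classes

We construct the classes of Theorem 2 and prove their two properties in Lemmas 5 and 6. Recall that $T=\kappa\rho^{c+1}$, and note that $k\le k_\rho\le4\log\rho$.

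**Domain.** Let $\mathbb F$ be a field whose size $q$ is a power of two in $[T,2T]$. Fix distinct $u_1,\dots,u_T\in\mathbb F$, and let $\sigma=(c+1)\rho^{c+1}$. The domain consists of a point $\bot$ and the disjoint *levels*
$$\mathcal X_j=\{j\}\times[T]\times(\mathbb F\setminus\{0\})\times\mathbb F^{\sigma^j},\qquad j=0,\dots,k .$$
Its size is at most $(k+1)q^{\sigma^k+2}\le q^{2\sigma^k}$. Therefore $\log|\mathcal X|\le4\sigma^k\log T\le\rho^{4ck}\log T$.

**Parameters.** A member of $\mathcal Q$ is specified by polynomials $f_{j,t}$ of degree at most $c$ with coefficients in $\mathbb F^{\sigma^j}$, for $0\le j\le k$ and $t\in[T]$.

The coefficients at level $j$ consist of $(c+1)T\sigma^j=\kappa\sigma^{j+1}$ field elements. Arrange them, in a fixed order, as the coefficients of one polynomial $g_j$ of degree less than $\kappa$ with values in $\mathbb F^{\sigma^{j+1}}$. We impose the constraints
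$$f_{j+1,t}(0)=g_j(u_t)\qquad(0\le j<k,\ t\in[T]).\tag{7}$$
In case (b) we also require every $f_{k,t}$ to be constant. There are no other constraints.

**Distributions.** Let $\tau_j=(5/6)^j$ for $j\le k$, let $\tau_{k+1}=0$, and put $\mu_j=\tau_j-\tau_{j+1}$. The distribution $Q_t$ chooses level $j$ with probability $\mu_j$, chooses $r$ uniformly in $\mathbb F\setminus\{0\}$, and outputs $(j,t,r,f_{j,t}(r))$. The class $\mathcal Q$ consists of all the averages $Q=\frac1T\sum_tQ_t$.

**Recovery property.** Let $j\ge1$. Suppose we know $c+1$ distinct level-$j$ support points for each of $\kappa$ indices $t$. Interpolation determines these $\kappa$ polynomials $f_{j,t}$. By (7), they determine $g_{j-1}$ and hence all of level $j-1$. Applying (7) repeatedly determines every level below $j$. In case (b) with $j=k$, level $k$ is determined as well.

**Lemma 5 (Heterogeneous samples do not suffice).** *For every algorithm, there are sources as in Theorem 2 for which $\mathrm{TV}(\widehat P,P)>1/10$ with probability at least $0.99$.*

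**Proof.** Choose all free coefficients independently and uniformly. In case (a), take $P_t=Q_t$, so that $P\in\mathcal Q$. In case (b), obtain $P_t$ from $Q_t$ by moving the mass of level $k$ to $\bot$, so that $\mathrm{opt}(P)\le\tau_k$.

Condition on the levels and evaluation points chosen by all samples. These are independent of the coefficients. Each polynomial is observed at no more than $c$ distinct nonzero points.

Consider an observed level $j\ge1$. Given the coefficients of all lower levels, each $f_{j,t}$ has a fixed constant term and $c$ further coefficients that are independent and uniform. Its values at up to $c$ distinct nonzero points are therefore independent and uniform. Thus the data at level $j$ are independent of all lower-level coefficients and data. By induction, the data at levels $j\ge1$ are jointly independent of the polynomials at level $0$.

The polynomials at level $0$ are independent and uniform of degree at most $c$. Hence, given all the data, $f_{0,t}(r)$ is uniform in $\mathbb F$ for every pair $(t,r)$ not observed at level $0$. Let $\Gamma$ be the set of points $(0,t,r,f_{0,t}(r))$ over these pairs. Then
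$$P(\Gamma)\ge\frac16\Big(1-\frac c{q-1}\Big)\ge0.16,\qquad \mathbb E\,\widehat P(\Gamma)\le\frac1q .$$
Since $q\ge200^2$, Markov's inequality gives $\widehat P(\Gamma)<0.06$ with probability at least $0.99$. On this event, $\mathrm{TV}(\widehat P,P)>1/10$. The same probability bound therefore holds for some fixed choice of coefficients. ∎

The next proof uses two standard facts about a set class of VC dimension $V\ge1$.

- The differences of its sets form a class of VC dimension $O(V)$. This follows from Sauer's lemma [12].
- For fixed points $x_1,\dots,x_N$ and independent uniform signs $\xi_i$, we have $\mathbb E\sup_S|\sum_i\xi_i\mathbf 1_S(x_i)|=O(\sqrt{VN})$ [5, 6].

Suppose all sets of the class lie in a set $W$. Apply the second fact to the sample points that fall in $W$. Symmetrization and Jensen's inequality then show that the empirical distribution $\widetilde P$ of $N$ i.i.d. samples satisfies
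$$\mathbb E\sup_S|\widetilde P(S)-P(S)|=O\big(\sqrt{V\,P(W)/N}\big).\tag{8}$$

**Lemma 6 (I.i.d. samples suffice).** *In both cases, $\mathcal Q$ has complexity $O(D_0)$, where $D_0=cT/\rho$.*

**Proof.** Fix $\varepsilon\in(0,1)$. Let $M=65600(c+1)T/\rho=O(D_0)$. Let $J$ be the smallest $j\ge1$ with $\tau_j\le\varepsilon/10$, or $k$ if that is smaller. For $1\le j\le J$, we have $\mu_j\ge\tau_j/6\ge\varepsilon/72$. Write $Q^{<j}$ for the distribution obtained from $Q$ by moving all levels $j,\dots,k$ to $\bot$.

*Step 1: the learner.* Draw $O(M/\varepsilon)$ samples, and keep the first $M$ that fall in each level $j\in[J]$, or all of them if there are fewer. Start a list with $\delta_\bot$. For each $j\in[J]$ and each subset $S$ of the kept level-$j$ samples, choose a member $Q_S\in\mathcal Q$ whose support contains $S$, if there is one. Add $Q_S^{<j}$ to the list.

If $\tau_k>\varepsilon/10$, then $J=k$, and we add further candidates for every such $S$ at level $k$.

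- In case (a), add every member of $\mathcal Q$ that agrees with $Q_S$ below level $k$.
- In case (b), add $Q_S$.

Call the resulting family $\mathcal F$. Output its minimum distance estimate on $N=\lceil C'D_0/\varepsilon^2\rceil$ fresh samples, where $C'$ is a large absolute constant.

To analyze the learner, let $P$ be arbitrary and let $Q\in\mathcal Q$ attain $\eta=\mathrm{opt}(P)$. Define $o_j=\sum_{x\in\mathcal X_j}\min(P(x),Q(x))$. Then
$$\sum_jo_j=1-\eta,\qquad\sum_j(\mu_j-o_j)=\eta,\qquad\sum_j\big(P(\mathcal X_j)-o_j\big)\le\eta .$$
Call level $j$ *intact* if $o_j\ge\max\{\mu_j,P(\mathcal X_j)\}/41$. Any other level satisfies $40o_j\le(\mu_j-o_j)+(P(\mathcal X_j)-o_j)$. Consequently,
$$\sum_{j\text{ not intact}}o_j\le\eta/20.\tag{9}$$
Let $j^*$ be the largest intact level in $[J]$, or $0$ if there is none.

*Step 2: with probability at least $0.97$, the family contains $Q^{<j^*}$.* This is immediate if $j^*=0$. Otherwise put $j=j^*$. Since $P(\mathcal X_j)\ge\mu_j/41=\Omega(\varepsilon)$, the first sample contains $M$ points of this level with probability at least $0.99$.

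In an infinite i.i.d. sequence, the level-$j$ points are i.i.d. from $P(\cdot\mid\mathcal X_j)$. This law dominates the measure
$$\nu=\frac{\min(P,Q)}{\max\{\mu_j,P(\mathcal X_j)\}}\quad\text{on }\mathcal X_j .$$
The measure $\nu$ lives on the support of $Q$ and has mass at least $1/41$. Its atoms have mass at most $1/(T(q-1))$, and each index $t$ carries mass at most $1/T$. Hence at least $T/82$ indices carry mass at least $1/(82T)$.

Put $a=1/(164(c+1)T)$. Every atom has mass at most $a$, because $q\ge200^{c+1}$. For each of these indices, we can therefore greedily form $c+1$ disjoint groups of support points, each with $\nu$-mass in $[a,2a)$.

Consider the first $M'$ level-$j$ points, where $M'$ is an independent Poisson variable with mean $M/2$. The groups are hit independently, each with probability at least
$$1-e^{-Ma/2}=1-e^{-200/\rho}\ge100/\rho .$$
The number of indices whose groups are all hit is thus a sum of independent indicators, with mean at least
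$$\frac T{82}\Big(\frac{100}\rho\Big)^{c+1}\ge120\kappa .$$
By Chebyshev's inequality, it is at least $\kappa$ with probability at least $0.99$. Also $\Pr[M'>M]\le2/M<0.01$.

On these events, some kept subset $S$ consists of $c+1$ distinct support points of $Q$ for each of $\kappa$ indices. The recovery property gives $Q_S^{<j}=Q^{<j}$. If moreover $j^*=k$ and $\tau_k>\varepsilon/10$, then $Q$ itself belongs to $\mathcal F$.

*Step 3: on the same event,*
$$\min_{F\in\mathcal F}\mathrm{TV}(F,P)\le1.26\eta+0.12\varepsilon.\tag{10}$$
Suppose first that $j^*=J$. If $\tau_J\le\varepsilon/10$, then $\mathrm{TV}(Q^{<J},P)\le\eta+\varepsilon/10$. Otherwise $J=k$ and $Q\in\mathcal F$.

Suppose now that $j^*<J$, and let $R=\sum_{j>j^*}o_j$. The levels $j^*+1,\dots,J$ are not intact, and $\tau_{J+1}\le\varepsilon/10$. By (9), $R\le\eta/20+\varepsilon/10$. Moreover,
$$o_{j^*}\le\mu_{j^*}=\tau_{j^*+1}/5\le(\eta+R)/5 .$$
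Therefore
$$\mathrm{TV}(Q^{<j^*},P)\le1-\sum_{j<j^*}o_j=\eta+o_{j^*}+R\le1.2(\eta+R),$$
which gives (10).

*Step 4: selection.* Condition on the first sample, and let $\Delta=\|\widetilde P-P\|_{\mathcal Y}$ for the fresh sample. Apart from the extra candidates of case (a), the family has at most $1+(k+1)2^M=e^{O(M)}$ members. When those candidates are absent, $\mathbb E\Delta=O(\sqrt{M/N})$.

When they are present, we have $\varepsilon/10<\tau_k\le1/\rho$. Split every Yatracos set into its parts outside and inside $\mathcal X_k$. There are $e^{O(M)}$ possible outside parts.

Inside $\mathcal X_k$, each candidate either vanishes or equals the constant $\mu_k/(T(q-1))$ on a union of $T$ polynomial graphs and vanishes elsewhere. The inside parts are thus differences of such unions, where the empty set is also allowed. A graph is determined by any $c+1$ of its points, so the graphs for one index have VC dimension at most $c+1$. Different indices use disjoint parts of the domain. The inside parts therefore have VC dimension $O(cT)$.

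Since $\rho\tau_k\le1$ and $\rho<10/\varepsilon$,
$$cT\,P(\mathcal X_k)\le\rho D_0(\tau_k+\eta)\le D_0(1+10\eta/\varepsilon).$$
By (8), in all cases
$$\mathbb E\Delta=O\Big(\sqrt{(\varepsilon^2+10\eta\varepsilon)/C'}\Big)\le(\eta+\varepsilon)/1000$$
when $C'$ is large enough. Hence $\Delta\le(\eta+\varepsilon)/10$ with probability at least $0.99$.

By Lemma 2 and (10), with probability at least $0.96$ the error is at most
$$3(1.26\eta+0.12\varepsilon)+0.2(\eta+\varepsilon)\le4\eta+\varepsilon .$$
The learner uses $O(D_0/\varepsilon^2)$ samples. ∎

**Proof of Theorem 2.** The bound on the domain size was checked in the construction. Lemma 6 gives the complexity bound, and Lemma 5 gives the lower bound. ∎

### A.3 Analysis of the Price

We use one choice of parameters in both corollaries. Suppose that $\rho$ is an integer with
$$200\le\rho\le D^{1/c}/(2C_0).\tag{11}$$
Since $C_0c\le(2C_0)^c$, the integer $\kappa=\lfloor D/(C_0c\rho^c)\rfloor$ is at least one. The classes of Theorem 2 then have complexity at most $D$, and
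$$cT\ge\frac{\rho D}{2C_0},\qquad T\le\rho D\le D^2.\tag{12}$$

**Proof of Corollary 1.**

*Upper bounds.* Let $m=\lceil100D\rceil$ and suppose that $n\ge12e\,m^{1+1/c}$. By Lemma 1, some position among the first $m$ is erased with probability at most $m(em/n)^c\le1/12$. Running the i.i.d. learner on these positions therefore gives error at most $1/10$ with probability at least $3/4-1/12=2/3$. Hence the price is $O(D^{1/c})$ on every domain.

Next, apply Theorem 1 with $\alpha=4$, $\varepsilon=1/(900\cdot5^k)$ and $m=\max\{\lceil D/\varepsilon^2\rceil,\lceil b/\varepsilon\rceil\}$. With probability at least $2/3$,
$$\mathrm{TV}(\widehat P,P)\le3\cdot5^k\,\mathrm{opt}(P)+\frac1{20}\qquad\text{once } n\ge2^{O(k)}D\,d^{1/(ck)}.\tag{13}$$
Take $k=\max\{1,\lceil\sqrt{(\log d)/c}\rceil\}$, so that $d^{1/(ck)}\le2^k$. The price is then at most $2^{O(k)}$. Together, the two bounds give $\log\mathrm{price}(D,d,c)=O(1+\Lambda)$.

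*Lower bounds.* The price is at least one, so we may assume that $D^{1/c}$, or respectively $\Lambda$, exceeds a large absolute constant.

For $d=\infty$, take $\rho=\lfloor D^{1/c}/(2C_0)\rfloor$. Theorem 2(a) and (12) show that the price is at least $\rho/(2C_0)=\Omega(D^{1/c})$.

For finite $d$, take $\rho=\lfloor2^{\Lambda/8}\rfloor$. This satisfies (11), because $D^{1/c}\ge2^\Lambda$. We have
$$\log\big(\rho^{4ck_\rho}\big)\le16c\log^2\rho\le c\Lambda^2/4\le(\log d)/4 .$$
Also $\log T\le2\log D\le2\sqrt d$. Thus $\log|\mathcal X|\le2d^{3/4}\le d$, where we use that $\log d\ge\Lambda^2$ is large. The price is therefore at least $\rho/(2C_0)\ge2^{\Lambda/9}$. ∎

**Proof of Corollary 2.** The first statement is (13).

For the second, take $\rho=\lfloor(\sqrt d/2)^{1/(4ck)}\rfloor$. For large $d$ we have $k\le k_\rho$, and (11) holds because $D\ge d$. The class of Theorem 2(b) satisfies $\log|\mathcal X|\le(\sqrt d/2)\log T\le d$. By (12), it has $n\ge\rho D/(2C_0)\ge D\,d^{1/(9ck)}$ for large $d$.

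Its hard sources satisfy $\mathrm{opt}(P)\le(5/6)^k$. The stated guarantee would give error at most $1/10$ on these sources with probability at least $2/3$, contradicting Theorem 2(b). ∎
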